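\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathfrak X}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\cl}{cl}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\title{What Cross-World Independences Identify\\ When Only Some Variables Can Be Manipulated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every variable can be manipulated, cross-world independences add nothing to the identification of intervention distributions. We show that this is false when only some variables can be manipulated, and we give a polynomial time graphical criterion for what they then identify. We assume finite state spaces, the exclusion restrictions of the graph, and positivity of every principal stratum that these permit. If the criterion fails, the effect is not identified even by all the conditional independences that Pearl's model implies for the counterfactuals of the measured variables. If it holds, independences involving at most two worlds identify the effect, provided that in certain graphs some post-treatment variables admit a hypothetical encouragement, on which no data are needed. This proviso is vacuous for a single manipulable treatment, and it cannot be dropped in general.
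\end{abstract}

\section{Introduction}

Causal assumptions are commonly written in one of two languages. The non-parametric structural equation model with independent errors (NPSEM-IE) of \citet{pearl09} posits hidden variables and a mechanism for each measured variable, any of which may be overridden by the \emph{do} operator. The potential outcome tradition starts from the variables that could actually be manipulated \citep{holland86}. It defines counterfactuals for interventions on these alone, and assumes exclusion restrictions and conditional independences among them. A post-treatment variable that cannot be set is handled through its principal strata, that is, its joint values under different treatments \citep{frangakis02}.

\citet{srr20} showed how closely the two languages agree when every variable is manipulable. They derived the ID algorithm of \citet{tian02} from the independences displayed by Single World Intervention Graphs (SWIGs) \citep{rr13}. That algorithm is complete for the NPSEM-IE \citep{sp06,hv06}. Hence the many cross-world independences of the NPSEM-IE, which matter for mediation analysis, play no part in identifying an intervention distribution $p(Y(a))$.

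However, the derivation intervenes on variables other than the treatments, and these may be such things as body mass or disease severity. The same authors note that the models of \citet{robins86} allow only some variables to be treatments. They also ask whether applying the \emph{do} operator where no actual intervention exists makes any predictions, and how these could be validated. This leads to the question studied here: \emph{which effects can be identified from assumptions of the potential outcome kind, stated only for measured variables and feasible interventions?}

Part of the answer is known. The front-door formula can be derived without intervening on the mediator; see, for example, \citet{bartels26}. \citet{rr23} develop SWIGs with a restricted set of intervention targets. Closest to our question, \citet{ghassami21} carry out identification with hidden variables without any additional interventions. They assume that the SWIG obeys the \emph{nested} Markov property, which postulates generalized constraints \citep{robins86,verma90} in addition to conditional independences. \citet{ibeling23} compare the two languages as logical systems. These works do not determine how far conditional independence itself can go.

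In this paper we give a criterion in terms of a structure that we call a \emph{loose hedge}. Throughout, state spaces are finite, the exclusion restrictions of the graph hold, and all principal strata compatible with them have positive probability. If there is a loose hedge, $p(Y(a))$ is not identified, even if one assumes every conditional independence that the NPSEM-IE implies for arbitrary functions of the feasible counterfactuals. If there is none, independences read from the SWIG and from twin networks \citep{balke94} suffice, subject to one proviso. In some graphs with several treatments, certain post-treatment variables must admit an \emph{encouragement}: an action that may influence the variable without setting it, and that need never have been applied. The criterion is therefore complete for all graphs if hypothetical encouragements are admitted, and complete without them for a single manipulable treatment. An example shows that the proviso cannot be removed.

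The resulting class of effects lies strictly between the two familiar ones. We exhibit an average treatment effect, in a graph with five vertices, that is identified by cross-world independences although the SWIG Markov property leaves even its sign undetermined. On the other side, an effect that passes the ID algorithm but has a loose hedge yields a prediction of Pearl's model that a trial could refute, and that none of these independence assumptions can supply.

\section{Counterfactual Systems With Non-Manipulable Variables}

\subsection{Graphs And Worlds}

Let $\G$ be an acyclic directed mixed graph on $V=\{1,\ldots,n\}$, numbered so that parents precede children. Each vertex has a finite state space $\X_i$ with at least two elements. The vertices in $M\subseteq V$ are \emph{manipulable}, and $N\equiv V\setminus M$.

For $S\subseteq V$, write $S_{<i}\equiv\{j\in S:j<i\}$, and similarly $S_{\le i}$ and $S_{>i}$. The \emph{districts of $S$} are the bidirected connected components of the subgraph induced by $S$. Ancestors and descendants in this subgraph are written $\an_S(\cdot)$ and $\de_S(\cdot)$, and include the argument. We call $S$ \emph{closed} if it contains every non-manipulable parent of its members, and write $\cl(S)$ for the smallest closed superset of $S$. Note that $\cl(S)\setminus S\subseteq N$. Unions, intersections and initial segments of closed sets are closed.

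We also allow a finite, possibly empty, set $E$ of \emph{encouragements}. These are additional fixed nodes, with directed edges into $V$ and no other edges. Each has finitely many values, at least two, one of which is the status quo $0$. All data are collected with every encouragement at $0$. The parent set $\pa(i)$ includes parents in $E$, and $\pa(S)\equiv\bigcup_{i\in S}\pa(i)$.

A \emph{world} is an assignment $x\in\X_{M\cup E}$. Given values $v\in\X_V$, the \emph{input} to $i$ in world $x$ is
\[
c_i(v,x)\equiv\big(v_{\pa(i)\cap N},\,x_{\pa(i)\setminus N}\big).
\]

\subsection{Causal Models}

The only counterfactuals we posit are the $V_i(x)$, for $i\in V$ and worlds $x$. We call this collection the \emph{table}. For $i\in M$, $V_i(x)$ is the natural value of treatment, as in a SWIG. The \emph{exclusion restrictions} of $\G$ state that
\begin{equation}\label{eq:excl}
V_i(x)=V_i(x')\quad\text{whenever}\quad c_i(V(x),x)=c_i(V(x'),x').
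\end{equation}
Thus if $A\to Z\to Y$ and only $A$ is manipulable, $Y(0)=Y(1)$ for units with $Z(0)=Z(1)$.

A list $r=(r_i)_{i\in V}$ of \emph{response functions} $r_i:\X_{\pa(i)}\to\X_i$ generates a table through the recursion $V_i(x)=r_i(c_i(V(x),x))$. The tables so generated are exactly those satisfying (\ref{eq:excl}). For closed $T$,
\begin{equation}\label{eq:cyl}
V_T(x)=v_T\quad\Longleftrightarrow\quad r_i(c_i(v,x))=v_i\ \text{ for all } i\in T.
\end{equation}
In general the table reveals only some entries of $r$.

For $A\subseteq M$, the variables $V(a)$ are defined by recursive substitution: set $A$ to $a$, set $E$ to $0$, and set each other member of $M$ to its natural value. Taking $A=\emptyset$ gives the factual variables, with distribution $p(v)$.

In the \emph{NPSEM-IE}, the table is generated by random response functions $R$. There is one hidden variable for each bidirected edge, and $R_i$ is a function of an error $\varepsilon_i$ and of the hidden variables on the edges at $i$. The errors and hidden variables are mutually independent.\footnote{Any other hidden variable DAG with latent projection $\G$ and unrestricted hidden state spaces contains this model and satisfies (A3) below. Our results are therefore the same for every such DAG.}

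We do not assume the NPSEM-IE. We consider the following assumptions on the law $P$ of the table.

\begin{itemize}
\item[(A1)] \emph{Exclusion and positivity.} A table has positive probability if and only if it satisfies (\ref{eq:excl}).

\item[(A2)] \emph{Single-world independences.} The laws of $V(x)$ obey the global Markov property of the SWIG in which the vertices of $M$ are split \citep{srr20}. That is, if $S_1$ is m-separated given $S_3$ from $S_2$ and from a set of fixed nodes, then the law of $V_{S_1}(x)$ given $V_{S_2\cup S_3}(x)=v_{S_2\cup S_3}$ depends neither on $v_{S_2}$ nor on those fixed nodes.

\item[(A3)] \emph{Twin network independences.} For all worlds $x,x'$, all closed $T$, and all $m<l$ lying in different districts of $T$,
\[
V_l(x)\ci V_m(x')\;\big|\;V_{T_{<l}}(x),\,V_{T_{<m}}(x').
\]

\item[(A3$^*$)] \emph{All independences.} Let $f,g$ be functions of the table and $B$ an event determined by it. If $f\ci g\mid B$ in every NPSEM-IE in which $B$ has positive probability, then $f\ci g\mid B$ under $P$.
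\end{itemize}

Assumption (A3$^*$) covers any number of worlds, nested counterfactuals determined by the table, context specific statements, and conditioning on principal strata. It contains (A3). To see this, let $C$ be the district of $l$ in $T$. In an NPSEM-IE, $R_C\ci R_{T\setminus C}$. By (\ref{eq:cyl}) each conditioning event in (A3) constrains $R_C$ and $R_{T\setminus C}$ separately, and on that event $V_l(x)$ and $V_m(x')$ are specified entries of $R_l$ and $R_m$.

A quantity is \emph{identified} under a set of assumptions if any two laws that satisfy them and have the same $p(v)$ give it the same value.

\subsection{The Single-World Factorization}

A function of $(v,x)$ is \emph{local to $C$} if it depends only on $v_C$ and on the inputs $c_i(v,x)$, $i\in C$. Call $C$ \emph{regular} if it is a union of districts of some closed set $T$. In that case define
\begin{equation}\label{eq:q}
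q_C(v,x)\equiv\prod_{i\in C}P\big(V_i(x)=v_i\mid V_{T_{<i}}(x)=v_{T_{<i}}\big).
\end{equation}
Under (A1) this is a positive probability distribution in $v_C$ when its other arguments are held fixed. The following facts are standard.

\begin{prop}\label{prop:fact}
Assume (A1).
\begin{itemize}
\item[(i)] Under (A2), $q_C$ is local to $C$ and does not depend on the choice of $T$.
\item[(ii)] Under (A2), if $C$ is regular and $U$ is closed, then $C\cap U$ is regular and $\sum_{v_{C\setminus U}}q_C=q_{C\cap U}$.
\item[(iii)] Conversely, (A2) holds if for every closed $T$, $P(V_T(x)=v_T)$ is a product of functions local to the districts of $T$.
\end{itemize}
\end{prop}

\begin{proof}
Regard the fixed nodes as independent uniform variables without parents, placed first in the order. By Theorem 2 of \citet{richardson03}, the global Markov property is equivalent to the ordered local one. The latter says that the last vertex of any ancestral set is independent of the rest of that set, given the other members of its district in the set and the parents of that district. This gives (iii). It also gives (i), since the district of $i\in C$ in $T_{\le i}$ is its district in $C_{\le i}$.

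For (ii), delete the vertices of $T\setminus U$ from $T$ in decreasing order. Each intermediate set $T'$ is closed, and the next vertex $i$ to be deleted is not a non-manipulable parent of any member of $T'$. If $i\in C$, then $v_i$ appears in $P(V_{T'}(x)=v_{T'})=q_{C\cap T'}\,q_{T'\setminus C}$ only through the first factor. Summing over $v_i$ and cancelling the second factor gives $\sum_{v_i}q_{C\cap T'}=q_{(C\cap T')\setminus\{i\}}$. If $i\notin C$, then $C\cap T'$ does not change.
\end{proof}

We refer to the substitution $x=(v_M,0)$ as the \emph{diagonal}, and write $Q_C(v)$ for $q_C$ on the diagonal. By (\ref{eq:cyl}), $p(v_1,\ldots,v_i)$ equals $P(V_1(x)=v_1,\ldots,V_i(x)=v_i)$ on the diagonal. Hence for each district $\Delta$ of $V$,
\begin{equation}\label{eq:base}
Q_\Delta(v)=\prod_{i\in\Delta}p(v_i\mid v_1,\ldots,v_{i-1}).
\end{equation}

\section{A Cross-World Invariance Rule}

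Proposition \ref{prop:fact}(ii) describes the margin of $q_C$ obtained by intersecting with a closed set. It does not let us sum out a vertex $W$ on a path $W\to Z\to Y$ of non-manipulable vertices while keeping $Y$, even if $Z\notin C$. The usual remedy is to intervene on $Z$. Cross-world independences offer a partial substitute: we may compare two worlds among the units for whom $Z$ takes the same value in both.

\begin{prop}[Switching rule]\label{prop:switch}
Assume (A1), (A2) and (A3). Let $C$ be a union of districts of a closed set $T$, and let $O\equiv T\setminus C$. Let $x,x'$ be worlds and $z,z'\in\X_O$, and suppose that every $j\in O$ with $z_j\ne z'_j$ has a parent $e\in M\cup E$ with $x_e\ne x'_e$.

Let $S\subseteq C$ satisfy $\pa(S)\cap N\cap C\subseteq S$. If $x$ and $x'$ agree on $\pa(S)\setminus N$, and $z$ and $z'$ agree on $\pa(S)\cap N\cap O$, then
\[
\sum_{v_{C\setminus S}}q_C(v_C,z,x)=\sum_{v_{C\setminus S}}q_C(v_C,z',x').
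\]
\end{prop}

In words, a margin of $q_C$ is unaffected by a change in arguments that are not inputs to that margin, provided the change could be brought about by a change of world.

\begin{proof}
We couple the two distributions. Let $v,v'\in\X_T$ with $v_O=z$ and $v'_O=z'$. For $0\le m\le n$ put
\[
B_m\equiv\{V_T(x)=v,\ V_{T_{\le m}}(x')=v'_{T_{\le m}}\}.
\]
By (\ref{eq:cyl}) and (A1), $P(B_m)>0$ unless $B_m$ assigns two different values to some vertex at the same input. By hypothesis, no such conflict occurs at a vertex of $O$.

When $P(B_m)>0$, let $\kappa_{m,j}$ be the conditional probability of the requirements that $B_m$ places on vertex $j$, given those it places on earlier vertices. Define
\[
\pi_m\equiv\prod_{j\in C}\kappa_{m,j}=P(B_m)\Big/\prod_{j\in O}\kappa_{m,j},
\]
and put $\pi_m\equiv0$ when $P(B_m)=0$. Then $\pi_0=q_C(v_C,z,x)$.

We have $\kappa_{m,j}=\kappa_{m-1,j}$ for $j<m$ by definition. By (A3), the same holds for $j>m$ whenever one of $j,m$ is in $C$ and the other is in $O$. If $m\in O$, the first expression for $\pi_m$ therefore gives $\pi_m=\pi_{m-1}$; this also holds trivially if $m\notin T$. If $m\in C$, the denominator of the second expression is the same for $m$ and $m-1$, so $\sum_{v'_m}\pi_m=\pi_{m-1}$. Hence
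\[
\sum_{v'_C}\pi_n=q_C(v_C,z,x).
\]
The definition of $\pi_n$ is symmetric in the two worlds, so also $\sum_{v_C}\pi_n=q_C(v'_C,z',x')$.

Finally, suppose $\pi_n>0$. Proceeding through $S$ in order, each vertex has the same input in both worlds, and so has the same value. Thus $v_S=v'_S$ on the support of $\pi_n$, and the two margins agree.
\end{proof}

\begin{exa}
Let $A\to W\to Z\to Y$ and $W\leftrightarrow Y$, with $M=\{A\}$. Apply the rule with $C=\{W,Y\}$, $S=\{Y\}$ and $z=z'$. It shows that $\sum_w p(w\mid a)\,p(y\mid a,w,z)$ does not depend on $a$. This is the constraint of \citet{robins86} and \citet{verma90}, obtained here from ordinary conditional independences, with no hidden variable and no intervention on $Z$.
\end{exa}

\section{Identification From Cross-World Independences}

Fix $A\subseteq M$ and a non-empty $Y\subseteq V\setminus A$. Let $Y^*\equiv\an_{V\setminus A}(Y)$. This set is closed, and its parents outside $Y^*$ lie in $A\cup E$. By (\ref{eq:cyl}) and (\ref{eq:q}),
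\begin{equation}\label{eq:target}
P(Y(a)=y)=\sum_{v_{Y^*\setminus Y}}\ \prod_{D}Q_D(v)\,\Big|_{v_A=a,\ v_Y=y},
\end{equation}
where $D$ ranges over the districts of $Y^*$.

\subsection{Loose Hedges}

\begin{dfn}
Let $D$ be a district of $Y^*$. A set $F$ with $D\subsetneq F\subseteq V$ is a \emph{loose hedge} for $D$ if every vertex of $F\setminus D$ has a child in $F$, and $F$ is contained in a single district of $\cl(F)$.
\end{dfn}

If $M=V$ then $\cl(F)=F$, and we recover the hedge criterion of \citet{sp06}. In general the bidirected paths that hold $F$ together may pass through its non-manipulable ancestors, while the directed paths to $D$ must stay within $F$.

To search for a loose hedge, start with $C$ equal to the district $\Delta$ of $V$ that contains $D$. Repeat the following step until $C$ stops changing:
\begin{equation}\label{eq:step}
S\leftarrow\an_C(D),\qquad C'\leftarrow C\cap\cl(S),\qquad C\leftarrow\text{the district of $C'$ containing $D$}.
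\end{equation}
There are at most $n$ steps, each taking linear time.

\begin{prop}\label{prop:test}
The iteration (\ref{eq:step}) ends at $C=D$ if and only if $D$ has no loose hedge.
\end{prop}

\begin{proof}
Let $F$ be a loose hedge, and let $C_F$ be the district of $\cl(F)$ containing it. Initially $C_F\subseteq C$. Whenever this holds, $F\subseteq S$ by acyclicity, so $C_F\subseteq C'$. Since $C_F$ is bidirected connected, it survives the step. Hence the iteration does not end at $D$.

Conversely, suppose it ends at $C\ne D$, and put $F\equiv\an_C(D)$. Then $F\subseteq C\subseteq\cl(F)$ and $C$ is bidirected connected. If $F=D$ then $C\subseteq\cl(D)\subseteq Y^*$, which forces $C=D$. So $F$ is a loose hedge.
\end{proof}

\subsection{The Identification Theorem}

Call an edge $u\to w$ \emph{critical} if all of the following hold:
\begin{itemize}
\item $u$ and $w$ are non-manipulable, lie in the same district $\Delta$ of $V$, and are not joined by a bidirected edge;
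\item $\Delta$ contains at least two manipulable vertices, and $u\in\de_\Delta(\Delta\cap M)$.
\end{itemize}
The proviso mentioned in the Introduction is the following.
\begin{itemize}
\item[(C)] For every critical edge $u\to w$, some parent of $u$ in $M\cup E$ has no other child in the district of $u$.
\end{itemize}
Any graph can be made to satisfy (C) by adding a binary encouragement for the tail of each critical edge. Doing so neither creates nor destroys loose hedges.

\begin{thm}\label{thm:main}
Fix $\G$, $M$, $E$, and finite state spaces with at least two elements each. Let $A\subseteq M$ and $\emptyset\ne Y\subseteq V\setminus A$.
\begin{itemize}
\item[(a)] If no district of $Y^*$ has a loose hedge and (C) holds, then $p(Y(a))$ is identified under (A1), (A2) and (A3).
\item[(b)] If some district of $Y^*$ has a loose hedge, then for every $a$ and $y$, $P(Y(a)=y)$ is not identified under (A1), (A2) and (A3$^*$). This holds whether or not (C) does.
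\end{itemize}
\end{thm}

\begin{cor}\label{cor:main}
Assume (A1), (A2), and either (A3) or (A3$^*$). For every $\G$ and $M$, $p(Y(a))$ is identified for some set of hypothetical encouragements if and only if there is no loose hedge. If $\G$ has no critical edge, and in particular if no district contains two manipulable vertices, the same equivalence holds with $E=\emptyset$.
\end{cor}

Thus under (C), the twin network statements (A3) identify the same intervention distributions as all the independences in (A3$^*$). We prove part (a) here by an explicit algorithm. Part (b) is proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By (\ref{eq:target}) it suffices to identify $Q_D$ for each district $D$ of $Y^*$. We follow the iteration (\ref{eq:step}). Along the way we may be unable to recover all of $Q_C$, so we also carry a set $W$ of vertices that have been summed out. We maintain three properties:
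\begin{enumerate}
\item $C$ is regular, and $\sum_{v_W}Q_C$ is identified.
\item $W\subseteq(C\cap N)\setminus D$, and $W$ contains all children in $C$ of its members.
\item $W\subseteq\de_\Delta((\Delta\cap M)\setminus C)$.
\end{enumerate}
By (\ref{eq:base}) these hold for $C=\Delta$ and $W=\emptyset$. By Proposition \ref{prop:test} the iteration ends at $C=D$, where they give $W=\emptyset$ and identify $Q_D$. It remains to carry them through one step.

With $S$ and $C'$ as in (\ref{eq:step}), put
\[
J\equiv(C\cap M)\setminus S,\qquad L\equiv W\cup\de_C(J)\cup(C\setminus C'),\qquad W'\equiv L\cap C'.
\]
The set $L$ contains all children in $C$ of its members. Indeed, a manipulable member of $C\setminus C'$ is in $J$, and a non-manipulable member has no child in $\cl(S)$. Also $L\cap S=\emptyset$. Since $C'\cap M\subseteq S$, we have $W'\subseteq N$ and $J\cap C'=\emptyset$. Therefore
\begin{equation}\label{eq:lost}
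W'\subseteq\de_\Delta((\Delta\cap M)\setminus C').
\end{equation}
Let $C_1$ be the district of $C'$ containing $D$, and let $C_2\equiv C'\setminus C_1$. Both are regular by Proposition \ref{prop:fact}(ii). The pair $(C_1,W'\cap C_1)$ satisfies properties 2 and 3, so we need only identify $\sum_{v_{W'\cap C_1}}Q_{C_1}$.

\emph{Marginalizing.} Since $W\subseteq L$, the function $\sum_{v_L}Q_C$ is identified. We claim that it equals $\sum_{v_L}q_C$ on the diagonal. Sum over the vertices $i\in L$ in decreasing order. For $i\in N$, summation commutes with passing to the diagonal. For $i\in M$, it does so provided that the current margin $\sum_{v_{L_{>i}}}q_C$ is free of $x_i$. The set $C\setminus L_{>i}$ contains its parents in $C$ and contains no child of $i$, so this follows from Proposition \ref{prop:switch} with $z=z'$. By Proposition \ref{prop:fact}(ii), we have now identified the diagonal of
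\[
\sum_{v_L}q_C=\sum_{v_{W'}}q_{C_1}q_{C_2}.
\]

\emph{Factorizing.} We claim that
\begin{equation}\label{eq:prod}
\sum_{v_{W'}}q_{C_1}q_{C_2}=\rho_1\rho_2,\qquad\text{where }\rho_k\equiv\sum_{v_{W'\cap C_k}}q_{C_k}.
\end{equation}
Again sum in decreasing order. Suppose that on reaching $u\in W'$ we have the product of the margins of $q_{C_1}$ and $q_{C_2}$ on $C_1\setminus W'_{>u}$ and $C_2\setminus W'_{>u}$. Let $C_k$ be the part that does not contain $u$. The product form is preserved if the margin of $q_{C_k}$ is free of $v_u$. If $u$ has no child in $C_k$, this follows from locality.

Suppose instead that $u\to w$ with $w\in C_k$. We show that this edge is critical. We have $u,w\in W'\subseteq N$, and they lie in different districts of $C'$, so there is no edge $u\leftrightarrow w$. By (\ref{eq:lost}), $u$ descends within $\Delta$ from a manipulable vertex outside $C'$. If that were the only manipulable vertex of $\Delta$, we would have $S\subseteq N$, hence $C'\subseteq\cl(D)\subseteq Y^*$ and $C_1=D$. This is impossible, because one of $u,w$ lies in $C_1\cap W'$ while $D\cap W'=\emptyset$.

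By (C), $u$ therefore has a parent $e\in M\cup E$ with no child in $C_k$. The set $C_k\setminus W'_{>u}$ contains its parents in $C_k$ and contains no child of $u$. By Proposition \ref{prop:switch}, the margin of $q_{C_k}$ on this set is unchanged when $x_e$ and $v_u$ are changed together. It is also unchanged when $x_e$ alone is then changed back. So it is free of $v_u$, which proves (\ref{eq:prod}).

\emph{Extracting a factor.} We use the telescoping argument of \citet{tian02}. Let $K\equiv C'\setminus W'$, and let $\rho_k^{i}$ be the margin of $q_{C_k}$ on $C_k\cap K_{\le i}$. By (\ref{eq:q}) and locality, $\rho_k^i$ involves no $v_j$ with $j>i$ and no $x_j$ with $j\in M$, $j\ge i$. Hence, on the diagonal,
\[
H_i\equiv\sum_{v_{K_{>i}}}\rho_1\rho_2=\rho_1^{i}\rho_2^{i},
\qquad\text{and so}\qquad
\rho_1=\prod_{i\in K\cap C_1}\frac{H_i}{H_{i-1}}.
\]
Each $H_i$ is positive and identified. Thus $\sum_{v_{W'\cap C_1}}Q_{C_1}$ is identified.
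\end{proof}

\subsection{An Ordinary Effect That Needs Cross-World Assumptions}

\begin{exa}\label{exa:five}
Let $M=\{A\}$, $E=\emptyset$, and let $\G$ have the edges
\[
L\to A\to W\to Z\to Y,\qquad W\leftrightarrow L\leftrightarrow Y\leftrightarrow A.
\]
The districts of $Y^*$ are $\{W\}$, $\{Z\}$ and $\{Y\}$. The last two have no parent in their own district of $V$, and so have no loose hedge. The candidates for $\{W\}$ are $\{A,W\}$ and $\{L,A,W\}$. Both have closure $\{L,A,W\}$, in which $A$ has no bidirected edge. So Theorem \ref{thm:main}(a) applies, and its proof gives
\[
P(Y(a)=y)=\sum_{w,z}\Big\{\sum_l p(l)\,p(w\mid l,a)\Big\}\,p(z\mid w)\,\Big\{\sum_{l,a',w'}p(l,a',w')\,p(y\mid l,a',w',z)\Big\}.
\]

This effect is \emph{not} identified under (A1) and (A2) alone. Take all variables binary. Let $L,A,\nu_1,\nu_2$ be independent, with $L,A$ fair coins and $\nu_1,\nu_2$ Bernoulli with mean $\eta\in(0,1/2)$. Put $W(a)=a\oplus\nu_1$ and $Z(a)=W(a)\oplus\nu_2$. Given all of these, let $Y(a)=1$ with probability $1/2$ if $A=a$, and with probability $\{1+\tau(2Z(a)-1)\}/2$ otherwise, where $|\tau|<1$.

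The exclusion restrictions hold, since $W(0)\ne W(1)$ and $Z(0)\ne Z(1)$. For $\tau=0$ the same single-world laws arise from response functions with independent entries, and that system satisfies (A1). Mixing with a small amount of it secures (A1), and changes the single-world laws only by shrinking $\tau$.

For (A2) we use Proposition \ref{prop:fact}(iii). The closed sets containing $Y$ are $\{W,Z,Y\}$, $\{L,W,Z,Y\}$ and $V$. In the first two, the conditional probability that $Y(a)=1$ is $1/2+\tau(2z-1)/4$, which is local to $\{Y\}$. In $V$ it is local to the district $\{L,A,W,Y\}$. All other factors are local to single vertices.

The observed distribution does not depend on $\tau$, whereas
\[
\Ex[Y(1)-Y(0)]=\tau(1-2\eta)^2/2.
\]
So (A1) and (A2) allow effects of either sign, while adding (A3) forces the effect to be zero.
\end{exa}

\subsection{Predictions That No Independence Assumptions Supply}

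\begin{exa}
The napkin graph \citep{pearl18} has the edges $W\to Z\to A\to Y$ and $A\leftrightarrow W\leftrightarrow Y$. Under the NPSEM-IE,
\[
P(Y(a)=y)=\frac{\sum_w p(a,y\mid w,z)\,p(w)}{\sum_w p(a\mid w,z)\,p(w)}.
\]
The counterfactual derivation of this formula in \citet{guo25} uses interventions on $Z$. If $M=\{A\}$, then $\{A,Y\}$ is a loose hedge, because its closure contains $W$. By Theorem \ref{thm:main}(b), the formula does not follow from (A1), (A2) and (A3$^*$), whatever encouragements for $W$ and $Z$ are added.
\end{exa}

\begin{rmk}
The same conclusion holds whenever the ID algorithm succeeds but there is a loose hedge. Of the two laws constructed in the proof of Theorem \ref{thm:main}(b), one is an NPSEM-IE, so the ID formula is wrong for the other. Agreement of that formula with a randomized trial of $A$ is thus a refutable prediction of Pearl's model that goes beyond all of its independence statements about feasible counterfactuals. It must rest on a further commitment, such as interventions on $N$, a factorization involving hidden variables, or the nested Markov property.
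\end{rmk}

\section{Conclusion}

The single-world, cross-world and structural readings of a causal graph identify the same intervention distributions when every variable can be manipulated. When only some can, and assumptions of the first two kinds are confined to measured variables, all three differ. Under exclusion and positivity, loose hedges describe the middle class exactly for every graph satisfying (C). For graphs that violate (C) their absence is necessary but, by Proposition \ref{prop:sharp} below, not sufficient. An exact criterion for those graphs, without added encouragements, remains open.

\section{Appendix}

\subsection{The Independences Implied By The NPSEM-IE}

To prove non-identification we must verify every statement in (A3$^*$) at once. Call a pair $(I,J)$ of disjoint subsets of $V$ a \emph{split} if $I\cup J$ is closed and no bidirected edge joins $I$ to $J$. We show that each statement about indicators follows from $R_I\ci R_J$ for a single split. The NPSEM-IE asserts this independence also when $I\cup J$ is not closed, and the completeness proof exploits the difference.

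It suffices to consider $\{0,1\}$-valued $f$ and $g$. Regard $f$, $g$ and $B$ as determined by $r$, and put
\[
\Phi(r)\equiv\one_B\begin{pmatrix}1&g\\ f&fg\end{pmatrix}.
\]
When $B$ has positive probability, $f\ci g\mid B$ if and only if $\det\Ex\Phi(R)=0$.

\begin{thm}\label{thm:split}
If $f\ci g\mid B$ is implied by the NPSEM-IE, then there are a split $(I,J)$ and $\mathbb R^2$-valued functions $\alpha,\beta$ such that $\Phi(r)=\alpha(r_I)\beta(r_J)^{\top}$ for all $r$.
\end{thm}

The first step below is the polynomial factorization device of \citet{garrabrant21}.

\begin{proof}
We may assume that $B$ is not empty.

\emph{Factorization.} Let each hidden variable be binary. Let $\varepsilon_i$ range over the finite set of all maps from the hidden variables at $i$ to response functions, with $R_i$ the value of this map. Each entry of $\Ex\Phi$ is then a multilinear form in the probability vectors of the errors and hidden variables. The determinant is homogeneous in each vector and vanishes on the product of the simplices, so it is the zero polynomial.

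By unique factorization, $\Ex\Phi=\alpha\beta^\top$ for vectors of polynomials $\alpha$ and $\beta$. The entry $\alpha_1\beta_1=P(B)$ is a non-zero multilinear form, and factors of a multihomogeneous polynomial are multihomogeneous. Hence the errors and hidden variables fall into two groups, with $\alpha_1$ multilinear in the probability vectors of the first and $\beta_1$ in those of the second. Considering $\alpha_2\beta_1$ and $\alpha_1\beta_2$ gives the same for $\alpha_2$ and $\beta_2$. Evaluating at point masses, $\Phi=\alpha\beta^\top$, where $\alpha$ is now a function of the values of the first group and $\beta$ of the second.

\emph{The relevant vertices form a closed set.} Let $T$ be the set of $i$ such that $\Phi$ depends on $r_i$. Suppose $u\in\pa(i)\cap N$ and $u\notin T$. Let $r,r'$ differ only in the entry of $r_i$ at one input $c$. In both, replace $r_u$ by a constant function with value different from $c_u$. This changes neither $\Phi(r)$ nor $\Phi(r')$. No world now presents the input $c$ to $i$, so the two tables coincide, and $\Phi(r)=\Phi(r')$. As $c$ was arbitrary, $i\notin T$. Thus $T$ is closed.

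\emph{Adjacent relevant vertices lie in the same group.} Let $i\in T$, and let $U$ be a hidden variable at $i$. Suppose that $\varepsilon_i$ is in the first group and $U$ in the second; the reverse case is symmetric. Choose $r,r'$ differing only at $i$, with $\Phi(r)\ne\Phi(r')$ and $\Phi(r)\ne0$. For $j\ne i$, let $\varepsilon_j$ be the constant map with value $r_j$, and fix the other hidden variables. Write $\beta(0),\beta(1)$ for the values of $\beta$ when $U=0,1$.

Taking $\varepsilon_i$ constant at $r_i$ gives $\alpha\beta(0)^\top=\alpha\beta(1)^\top=\Phi(r)\ne0$, so $\beta(0)=\beta(1)$. Now take $\varepsilon_i$ to return $r_i$ when $U=0$ and $r'_i$ when $U=1$. This gives $\Phi(r)=\Phi(r')$, a contradiction. So $\varepsilon_i$ and $U$ are in the same group.

Let $I$ consist of the $i\in T$ with $\varepsilon_i$ in the first group, and put $J\equiv T\setminus I$. We have shown that $(I,J)$ is a split. Restricting to constant maps $\varepsilon_i$ for $i\in T$, and fixing all other errors and all hidden variables, gives the stated form of $\Phi$.
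\end{proof}

\begin{cor}\label{cor:split}
Suppose that $R$ has full support and $R_I\ci R_J$ for every split $(I,J)$. Then the table generated by $R$ satisfies (A1), (A2) and (A3$^*$).
\end{cor}

\begin{proof}
Full support gives (A1). By Theorem \ref{thm:split}, $\Ex\Phi=(\Ex\alpha)(\Ex\beta)^\top$, which gives (A3$^*$). The response functions of the districts of a closed set are mutually independent, so (\ref{eq:cyl}) and Proposition \ref{prop:fact}(iii) give (A2).
\end{proof}

\subsection{Completeness Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $F$ be a loose hedge for $D$. In the spirit of \citet{evans18}, we perturb a law with independent response functions. We add an interaction on $D$ that changes the effect, and conceal it from the data by an interaction on $F$.

Let $P_0$ make all entries $R_i(c)$ independent, with positive laws $p_i(\cdot\mid c)$ to be chosen below. This is an NPSEM-IE. Call $h(\cdot\mid\cdot)$ a \emph{contrast} at $i$ if $\sum_{v_i}h(v_i\mid c)=0$ for every input $c$, and put
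\[
\phi[h](r_i)\equiv\sum_c\frac{h(r_i(c)\mid c)}{p_i(r_i(c)\mid c)}.
\]
Then
\begin{equation}\label{eq:score}
\Ex_0\,\phi[h]=0,\qquad \Ex_0\big[\phi[h]\,\one\{R_i(c)=v_i\}\big]=h(v_i\mid c).
\end{equation}

\emph{The interaction on $D$.} Label two distinct values of each $j\in Y^*$ as on and off, with $y_j$ the on value for $j\in Y$. Define the contrast
\[
h_j(v_j\mid c)\equiv\big(\one\{v_j\text{ is on}\}-\one\{v_j\text{ is off}\}\big)\,\one\{c_u\text{ is on for all }u\in\pa(j)\cap Y^*\},
\]
and let $\phi_D\equiv\prod_{j\in D}\phi[h_j]$.

\emph{The interaction on $F$.} For $b\in\X_{F\setminus D}$, choose values $\bar b_j\ne b_j$. For $j\in F$ define the contrast
\[
h_{j,b}(v_j\mid c)\equiv\one\{c_u=b_u\text{ for all }u\in\pa(j)\cap(F\setminus D)\}\times
\begin{cases}
h_j(v_j\mid c),&j\in D,\\
p_j(b_j\mid c)\big(\one\{v_j=b_j\}-\one\{v_j=\bar b_j\}\big),&j\notin D.
\end{cases}
\]
Let $\phi_F\equiv\sum_b\prod_{j\in F}\phi[h_{j,b}]$. For small $\tau$, let $P_\tau$ have the positive density $1+\tau(\phi_D-\phi_F)$ with respect to $P_0$.

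\emph{The assumptions hold.} Let $(I,J)$ be a split and $T\equiv I\cup J$. Let $S$ be $D$ or $F$. If $S\not\subseteq T$, then $\phi_S$ integrates out of the margin of $R_T$, by (\ref{eq:score}). If $S\subseteq T$, then $\cl(S)\subseteq T$. So $S$ lies in a single district of $T$, and hence within $I$ or within $J$. Since $\emptyset\ne D\subseteq F$, the surviving terms all lie on the same side. Thus $R_I\ci R_J$ under $P_\tau$, and Corollary \ref{cor:split} applies.

\emph{The data are unchanged.} Evaluate every kernel at $v_j$ and the input $c_j(v,x)$, with $x$ on the diagonal. By (\ref{eq:cyl}) and (\ref{eq:score}),
\[
P_\tau(V=v)-P_0(V=v)=\tau\Big\{\prod_{j\in D}h_j\prod_{j\notin D}p_j-\sum_b\prod_{j\in F}h_{j,b}\prod_{j\notin F}p_j\Big\}.
\]
Every vertex of $F\setminus D$ has a child in $F$, so only $b=v_{F\setminus D}$ contributes to the sum. For this $b$, $h_{j,b}$ equals $h_j$ when $j\in D$ and $p_j$ when $j\in F\setminus D$. The right side is therefore zero.

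\emph{The effect changes.} We have $F\not\subseteq Y^*$, since otherwise $F$ would lie in a single district of the closed set $Y^*$, namely $D$. So $\phi_F$ integrates out of the margin of $R_{Y^*}$, and
\[
P_\tau(Y(a)=y)-P_0(Y(a)=y)=\tau\,\Gamma,\qquad
\Gamma\equiv\sum_{v_{Y^*\setminus Y}}\ \prod_{j\in D}h_j\prod_{j\in Y^*\setminus D}p_j\,\Big|_{v_A=a,\ v_Y=y}.
\]
It remains to choose the $p_j$ so that $\Gamma\ne0$. Consider the Bayesian network on $Y^*$ with kernels $\one\{v_j\text{ is off}\}+\theta_jh_j$, where $\theta_j\in[0,1]$. In it, $j$ is on with probability $\theta_j$ if all its parents in $Y^*$ are on, and is otherwise off. Every vertex is an ancestor of $Y$, so $Y=y$ exactly when all vertices are on. This has probability $\prod_{j\in Y^*}\theta_j$.

Differentiate this identity once in each $\theta_j$ with $j\in D$, and set the other $\theta_j$ to $1$. It shows that $\Gamma=1$ when $p_j=\one\{v_j\text{ is off}\}+h_j$ for $j\in Y^*\setminus D$. By continuity, $\Gamma\ne0$ for some positive kernels $p_j$.
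\end{proof}

\subsection{Condition (C) Cannot Be Omitted}

\begin{prop}\label{prop:sharp}
Let all variables be binary, let $M=\{A_1,A_2\}$ and $E=\emptyset$, and let $\G$ have the edges
\[
A_1\to W_1\to W_2\to W_3\to Z\to A_2\to Y,\qquad
A_2\leftrightarrow W_3\leftrightarrow W_1\leftrightarrow A_1\leftrightarrow W_2\leftrightarrow Y.
\]
There is no loose hedge for $p(Y(a_2))$, but it is not identified under (A1), (A2) and (A3$^*$).
\end{prop}

\begin{proof}
Here $Y^*=\{Y\}$, and the only candidate for a loose hedge is $\{A_2,Y\}$. The districts of its closure are $\{W_1,W_3,A_2\}$, $\{W_2,Y\}$ and $\{Z\}$, so it is not one.

Let $P_0$ be uniform on response functions, and define
\begin{gather*}
\xi\equiv(-1)^{R_{W_2}(0)},\qquad\gamma\equiv(-1)^{R_Y(0)},\qquad\zeta\equiv(-1)^{R_{A_2}(0)}+(-1)^{R_{A_2}(1)},\\
s\equiv\one\{R_{W_1}(0)=R_{W_1}(1)=0\},\qquad
\lambda\equiv\tfrac12(-1)^{R_{A_1}}\big(\one\{R_{W_1}(0)=0\}-\one\{R_{W_1}(1)=0\}\big).
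\end{gather*}
Put $d\equiv1-\tau\gamma+\xi\gamma/2$. For small $\tau$, let $P_\tau$ have the following positive density with respect to $P_0$:
\begin{align}
&d\,(1+8\tau s\xi\zeta)-8\tau\lambda\zeta\{2\xi(1-\tau\gamma)+\gamma/2\}\label{eq:d1}\\
&\qquad=d+8\tau\zeta\{(s-2\lambda)\xi(1-\tau\gamma)+(s-\lambda)\gamma/2\}.\label{eq:d2}
\end{align}
Then (A1) holds. Also $\Ex_\tau\gamma=-\tau$, so the law of $Y(a_2=0)$ varies with $\tau$.

\emph{The data are unchanged.} Under $P_0$ the response functions remain independent given the factual variables $V$, and
\begin{gather*}
\Ex_0[s-2\lambda\mid V]=\tfrac12\one\{W_1=1\},\qquad \Ex_0[s-\lambda\mid V]=\tfrac14,\qquad \Ex_0[\zeta\mid V]=(-1)^{A_2},\\
\Ex_0[\xi\mid V]=\one\{W_1=0\}(-1)^{W_2},\qquad \Ex_0[\gamma\mid V]=\one\{A_2=0\}(-1)^{Y}.
\end{gather*}
The conditional expectation of (\ref{eq:d2}) given $V$ is therefore $1+\Ex_0[\xi\gamma\mid V]/2$, which is free of $\tau$.

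\emph{Most splits give independence.} Let $(I,J)$ be a split and $T\equiv I\cup J$. If $A_2\notin T$, the terms in $\zeta$ integrate out. The remaining density $d$ involves only $W_2$ and $Y$, which are joined by a bidirected edge, so $R_I\ci R_J$. Since $R_Z$ is independent of everything else, the same holds if $T\setminus\{Z\}$ lies on one side, as it must when $A_1,A_2\in T$. Up to exchanging $I$ and $J$, the remaining splits have
\[
A_1\notin T,\qquad W_1,W_3,A_2\in I,\qquad W_2\in J,\qquad Y\notin I.
\]
For these, the term in $\lambda$ integrates out of (\ref{eq:d1}), leaving $d\,(1+8\tau s\xi\zeta)$.

\emph{Verifying (A2).} Only closed sets $T$ of this last kind need attention. On the event $V_T(x)=v_T$ we have $s\xi=s(-1)^{w_2}$. So the probability of this event is a product of a function local to $\{W_2,Y\}\cap T$ and a function local to $\{W_1,W_3,A_2\}$. The latter may involve $w_2$, since it is the input to $W_3$. Proposition \ref{prop:fact}(iii) applies.

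\emph{Verifying (A3$^*$).} By Theorem \ref{thm:split}, we need only consider $\Phi=\alpha(r_I)\beta(r_J)^\top$ for one of the remaining splits. If $\xi$ takes a single value $\xi_0$ on $\{\beta\ne0\}$, then
\[
\Ex_\tau\Phi=\Ex_0[\alpha\,(1+8\tau s\xi_0\zeta)]\;\Ex_0[\beta\,d]^\top,
\]
which has rank at most one.

Otherwise, both values of $r_{W_2}(0)$ occur with $\beta\ne0$. When $s=1$, $W_2$ equals $r_{W_2}(0)$ in every world, so only one entry of $r_{W_3}$ enters the table. Either entry can be left unused by a choice of $r_J$ with $\beta\ne0$. Hence on $\{s=1\}$, neither $\alpha$ nor $\Phi$ depends on $r_{W_3}$. The closure argument in the proof of Theorem \ref{thm:split}, applied within $\{s=1\}$, shows that there $\Phi$ does not depend on $r_Z$, and then that it does not depend on $r_{A_2}$. The term in $s\zeta$ therefore integrates out, and $\Ex_\tau\Phi=\Ex_0[\alpha]\,\Ex_0[\beta\,d]^\top$ again has rank at most one.
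\end{proof}

\end{document}
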